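# Nearly Exact Activation Guarantees for All Large Supra-threshold Clusters under Known Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive cluster thresholding reports the supra-threshold clusters whose lower confidence bound for the true discovery proportion (TDP) is high enough. The bound it currently uses, All-resolutions Inference (ARI), can be zero on a large cluster in which every voxel is active. We show that this loss is avoidable if the $z$-scores are Gaussian with a known covariance of bounded condition number, and each of the $m$ voxels has a bounded number of neighbours. For any $\varepsilon,\delta>0$ we construct TDP lower bounds with confidence $1-\alpha$, simultaneous over all cluster-forming thresholds. On every cluster of at least $K\log(m/\alpha)$ voxels, the bound falls at most $\varepsilon$ below the fraction of voxels whose mean exceeds $\delta$. The constant $K$ does not depend on $m$, and nothing is assumed about the means. If the square roots of the absolute correlations are uniformly summable and $\delta\le1$, the shortfall on a cluster of $N\log(m/\alpha)$ voxels is $O(\exp(-c\delta\sqrt{\log N}))$. A minimax lower bound shows that this rate is optimal apart from the constants, and that the logarithmic cluster size is necessary. The same construction estimates the average effect in every such cluster at a nearly parametric rate. Our constants are large, so these results establish what is attainable and do not yet give a practical method for smooth images.

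## 1 Introduction

A significant cluster is only known to contain one active voxel, so larger clusters localise activation less precisely (Woo et al., 2014). ARI responds to this spatial specificity paradox with a simultaneous lower confidence bound for the TDP of every region (Rosenblatt et al., 2018). Chen et al. (2022) arranged the at most $m$ supra-threshold clusters of an image in a forest, and showed how to retrieve quickly the maximal ones whose ARI bound reaches a chosen level. The clusters a researcher wants, however, are those whose *true* TDP reaches that level. Whether these can be found depends on how close a valid bound can come to the truth on the clusters of the forest.

Several methods improve on ARI, by permutation calibration (Blain et al., 2022; Andreella et al., 2023), by closed testing with cluster extent (Goeman et al., 2023), or by interpolation from prespecified regions (Durand et al., 2020; Périer et al., 2026). For a fixed set of independent statistics, the fraction of non-null means can be estimated by deconvolution (Jin, 2008; Carpentier and Verzelen, 2019; Brennan et al., 2020). That theory does not apply to a cluster, whose voxels were selected for their large values and whose shape depends on correlated noise. Conditional inference corrects for selection (Lee et al., 2016), and has been developed for the mean of a thresholded region (Benjamini et al., 2019) and for peaks (Green and Taylor, 2025). Bontemps et al. (2025) treat the mean of a selected rectangle. We know of no procedure that has been shown to approach the true TDP of data-selected clusters uniformly over the signal, even for independent noise.

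In this paper we give such a procedure for Gaussian noise with known, well-conditioned covariance on a graph of bounded degree. It covers every supra-threshold cluster of size at least a constant times $\log m$. The signal may be scattered, thin or irregular, and the threshold may be one at which the noise percolates. The main tool is a deconvolution estimator that remains nearly unbiased given that a set is a cluster. It removes the selection effect with one correction factor for each voxel in the cluster or on its boundary.

Section 2 fixes the model and describes the limits of current bounds. Section 3 presents the procedure and its optimality, and Section 4 gives two applications of the arguments. The proofs are collected in the Appendix.

## 2 Inference on supra-threshold clusters

### 2.1 Model

Let $G=(V,E)$ be a graph on $m\ge2$ voxels with degrees at most $\Delta$. We observe
$$X\sim\mathcal N(\mu,\Sigma),\qquad I\preceq\Sigma\preceq\lambda I,\tag{1}$$
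where $\Sigma$ is known and $\mu\in\mathbb R^V$ is arbitrary. Rescaling $X$ does not change its clusters, so $\lambda$ is in effect a bound on the condition number.

A *supra-threshold cluster* is the vertex set of a component of the subgraph induced by $\{v:X_v>t\}$, for some $t\in\mathbb R$. For $S\subseteq V$, let $\partial S$ be the set of voxels outside $S$ with a neighbour in $S$, and let $\bar S=S\cup\partial S$. Put
$$\pi_\tau(S)=\frac{|\{v\in S:\mu_v>\tau\}|}{|S|},$$
so that $\pi_0(S)$ is the TDP. We fix $\alpha\in(0,1/2]$ and write $L=\log(m/\alpha)$. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $K$ and $c$ denote positive constants that may change between occurrences.

An arbitrarily small positive mean cannot be told from zero. We therefore ask that a bound be valid for $\pi_0$, and measure its shortfall from $\pi_\delta$ for a chosen $\delta>0$.

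### 2.2 Current bounds

ARI returns zero for every set unless the Simes test rejects the global null hypothesis (Goeman et al., 2019). This has the following consequence.

**Proposition 1.** *Assume (1), with all entries of $\Sigma$ non-negative. Suppose that at most $m^{1-\beta}$ means are positive and that none exceeds $b>0$. The probability that ARI, applied to $p_v=1-\Phi(X_v/\sqrt{\Sigma_{vv}})$, gives a positive bound for any set is at most*
$$\alpha\bigl(1+m^{-\beta}e^{b(1+\sqrt{2L})}\bigr).$$

For fixed $\alpha$, $b$ and $\beta>0$ this tends to $\alpha$. For example, give mean 1 to a connected set of about $m^{0.9}$ voxels, very negative means to its boundary, and mean zero to all other voxels. With high probability this set is a supra-threshold cluster with TDP 1. With probability at least $1-\alpha-o(1)$, ARI certifies none of it.

Cluster extent has a different limitation. On a $d$-dimensional grid with extent threshold $k$, the bound in Theorem 1 of Goeman et al. (2023) counts the voxels that must be deleted to leave components of size at most $k$. Deleting the best translate of a grid of hyperplanes shows that this is at most a fraction $dk^{-1/d}$ of the cluster, however large the cluster is.

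## 3 A procedure for nearly exact bounds

Our main result is the following.

**Theorem 1.** *For all $\Delta$, $\lambda$ and $\varepsilon,\delta>0$ there is a constant $K=K(\Delta,\lambda,\varepsilon,\delta)$ with this property. Under (1) there are statistics $q_\tau(C)$ such that, for every $\mu$, with probability at least $1-\alpha$,*
$$\pi_{\tau+\delta}(C)-\varepsilon\;\le\;q_\tau(C)\;\le\;\pi_\tau(C)\tag{2}$$
*for all $\tau\in\mathbb R$ and all supra-threshold clusters $C$ with $|C|\ge KL$.*

For smaller clusters we set $q_\tau(C)=0$, which is always valid. If no mean lies in $(0,\delta]$, then $[q_0(C),q_0(C)+\varepsilon]$ is a two-sided simultaneous confidence interval for the TDP of the large clusters. As $\tau$ varies, (2) gives a band for the whole distribution of effects inside each of them.

Now use $q_0$ in the query of Chen et al. (2022), that is, report the maximal clusters with $q_0(C)\ge\gamma$. On the event of Theorem 1, and for all $\gamma$ at once, every reported cluster has TDP at least $\gamma$. Conversely, every supra-threshold cluster with $|C|\ge KL$ and $\pi_\delta(C)\ge\gamma+\varepsilon$ is contained in a reported one.

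Theorem 1 requires no decay of the correlations with distance. With decay we obtain an explicit procedure and a rate.

**Theorem 2.** *Assume (1) and $\max_u\sum_w|\Sigma_{uw}|^{1/2}\le B$. There are $K,c>0$, depending only on $\Delta$ and $B$, such that for every $\delta\in(0,1]$ there are statistics $q_\tau(C)$ with this property. For every $\mu$, with probability at least $1-\alpha$, (2) holds for all $\tau$ and all supra-threshold clusters $C$ with $|C|\ge L$, where*
$$\varepsilon=K\exp\Bigl(-c\,\delta\sqrt{\log(|C|/L)}\Bigr).$$

On a grid, the extra condition holds whenever the correlations decay exponentially.

The construction has four steps. We estimate the characteristic function of the effects in a given cluster, control all clusters at once, choose the correction for selection, and invert the Fourier transform.

### 3.1 Conditioning on a cluster

Fix a connected set $S$ of size $n$ and a threshold $t$. Let $s_w=1$ on $S$ and $s_w=-1$ on $\partial S$, and put $x_w=s_w(X_w-t)$. Up to a null set, the event that $S$ is a cluster at threshold $t$ is the orthant
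$$A=A_{S,t}=\{x_w>0\text{ for all }w\in\bar S\}.$$
We want to estimate $F(\omega)=n^{-1}\sum_{u\in S}e^{i\omega\mu_u}$ for $|\omega|\le\Omega$. Without selection, $\exp(i\omega X_u+\omega^2\Sigma_{uu}/2)$ would be unbiased for the $u$-th term.

A *$(y_0,Q)$-correction*, with $Q\ge1$, is a measurable family of functions
$$k_y=1+iy\psi+y^2r_y:[0,\infty)\to\mathbb C,\qquad|y|\le y_0,$$
in which $\psi$ is real, and $\psi$ and all $r_y$ are bounded by $Q$ and $Q$-Lipschitz. Given a correction with $y_0\ge\lambda\Omega$, we define $y_{uw}=\omega s_w\Sigma_{uw}$ and
$$W_u=e^{i\omega X_u+\omega^2\Sigma_{uu}/2}\prod_{w\in\bar S}k_{y_{uw}}(x_w),\qquad\hat F(\omega)=\frac1n\sum_{u\in S}W_u.\tag{3}$$

For the analysis only, write $X=Y+\xi$ with independent $Y\sim\mathcal N(\mu,\Sigma-I)$ and $\xi\sim\mathcal N(0,I)$, and put $\theta_w=s_w(Y_w-t)$. Let $\mathbb E_\theta$ denote expectation over a variable $x\sim\mathcal N(\theta,1)$ conditioned on $x>0$, and let
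$$\Gamma_y(\theta)=\mathbb E_\theta\bigl[k_y(x)\,e^{iy(x-\theta)+y^2/2}\bigr].$$

**Lemma 1.** $\ \mathbb E[W_u\mid A]=e^{i\omega\mu_u}\,\mathbb E\bigl[\prod_{w\in\bar S}\Gamma_{y_{uw}}(\theta_w)\mid A\bigr]$.

The selection bias of a correlated vector is thus governed by a univariate problem, namely to choose $k_y$ so that $\Gamma_y\approx1$. The identity is an exponential form of Gaussian integration by parts (Stein, 1981).

For the fluctuations, let $M$ be an upper bound for $\prod_{w\in\bar S}\max(1,\|k_{y_{uw}}\|_\infty)$ over $u\in S$ and $|\omega|\le\Omega$.

**Lemma 2.** *One may always take $M=\exp(2Q^2\lambda^2\Omega^2)$. On $A$, the statistic $\hat F(\omega)$ is a Lipschitz function of $X$ with constant $|\omega|\Lambda/\sqrt n$, where*
$$\Lambda=4\lambda Q^2(1+\lambda\Omega)^3Me^{\lambda\Omega^2/2}.$$

### 3.2 Controlling all clusters at once

For a supra-threshold cluster $S$, we evaluate (3) at the threshold $t(S)$, the largest multiple of $\alpha/(4m^2)$ strictly below $\min_{v\in S}X_v$.

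Our corrections will be accurate only for $\theta\ge-R$, where $R$ is a tuning parameter. The remaining voxels are measured by
$$U_R=\sum_{w\in\bar S}\theta_w^2\,1\{\theta_w<-R\}.$$
On $A$, each of them has $|\xi_w|>R$. An arbitrary connected set can be chosen to pass through many such voxels, but a supra-threshold cluster cannot.

**Lemma 3.** *Let $R_1,\dots,R_m\ge1$. For each connected $S$ and each $t$, let $f_{S,t}$ be a real function of $X_{\bar S}$ that is $a_{S,t}$-Lipschitz on $A_{S,t}$. There is an $\ell$ with $1\le\ell\le K(\lambda)L$ such that, with probability at least $1-\alpha$, the following holds for every supra-threshold cluster $S$, with $n=|S|$ and $t=t(S)$. The event $A=A_{S,t}$ occurs, and*
$$|f_{S,t}-\mathbb E[f_{S,t}\mid A]|\le a_{S,t}\sqrt{2\lambda\ell},\qquad\mathbb E[U_{R_n}\mid A]\le8(\Delta+1)ne^{-R_n^2/4}+4\ell.\tag{4}$$

The conditional expectations in (4) are computed for fixed $(S,t)$ and then evaluated at the observed pair. The proof explores a cluster voxel by voxel, a device from percolation theory (Aizenman et al., 1987).

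### 3.3 Choosing the correction

The first correction is obtained by a density argument. Its error is quadratic in $y$ apart from a phase, which is what permits arbitrary well-conditioned covariances.

**Lemma 4.** *For all $\eta>0$, $R\ge1$ and $y_0>0$ there are $Q$, a $(y_0,Q)$-correction and a real function $a$ such that, for all $\theta\in\mathbb R$ and $|y|\le y_0$,*
$$|\Gamma_y(\theta)-e^{iya(\theta)}|\le\eta y^2,\qquad|a(\theta)|\le\eta+|\theta|\,1\{\theta<-R\}.$$

The second correction is explicit. For an integer $R\ge2$, let $D=10R^2$ and let $P_j$ be the Legendre polynomials. Define
$$\mathcal P(z,x)=\frac1R\sum_{j=0}^{D-1}(2j+1)P_j\Bigl(1-\frac{2z}R\Bigr)P_j\Bigl(1-\frac{2x}R\Bigr),$$
$$k_y(x)=1-\Bigl(1-\frac xR\Bigr)_+\int_0^{iy}\frac{\mathcal P(z,x)}{1-z/R}\,dz.\tag{5}$$

**Lemma 5.** *There is an absolute constant $K$ such that (5) is a $(10^{-6}R,\,e^{KR^2})$-correction with the following properties, for all $\theta\in\mathbb R$ and $|y|\le10^{-6}R$.*

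1. $\|k_y\|_\infty\le\exp(50R^{3/2}|y|^{1/2})$.
2. $|\Gamma_y(\theta)-1|\le KR^4e^{R^2/20}\,|y|\,\bigl(e^{-2R^2}+\theta^2\,1\{\theta<-R\}\bigr)$.
3. *The function $\psi(x)=-(1-x/R)_+\mathcal P(0,x)$ is $KR^6$-Lipschitz, and $a(\theta)=\mathbb E_\theta\psi+\phi(\theta)/\Phi(\theta)$ satisfies*
$$|a(\theta)|\le KR^4e^{-2R^2}+KR^2|\theta|\,1\{\theta<-R\}.$$

### 3.4 From frequencies to proportions

Let $r=\max(1,\lfloor\delta\Omega/16\rfloor)$ and $b=\Omega/(2r)$. Let $\chi$ be the characteristic function of the probability density proportional to $(\sin(bz)/(bz))^{2r}$. It vanishes outside $[-\Omega,\Omega]$. Our estimator is
$$\hat\pi_\tau(S)=\frac12+\frac1{2\pi}\int_{-\Omega}^{\Omega}\chi(\omega)\,\frac{\operatorname{Im}\bigl(e^{-i\omega(\tau+\delta/2)}\hat F(\omega)\bigr)}{\omega}\,d\omega .$$

**Lemma 6.** *Let $\kappa=15e^{-\delta\Omega/8}$ and $\mathcal E=\int_{-\Omega}^\Omega|\hat F(\omega)-F(\omega)|\,|\omega|^{-1}d\omega$. For all $\tau$,*
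$$\pi_{\tau+\delta}(S)-\kappa-\mathcal E\le\hat\pi_\tau(S)\le\pi_\tau(S)+\kappa+\mathcal E.$$

In both theorems the bound for a large cluster is $q_\tau=\hat\pi_\tau-\varepsilon/2$. The proofs choose the parameters so that $\kappa+\mathcal E\le\varepsilon/2$.

### 3.5 Optimality

**Theorem 3.** *Let $\Sigma=I$ and $\delta\in(0,1]$, and put $\varepsilon_*(N)=\frac1{12}\exp(-17\delta\sqrt{\log N})$. There is an absolute constant $N_0$ such that the following holds.*

1. *Suppose that $G$ contains $J\ge2$ disjoint, pairwise non-adjacent, connected sets of size $n$, and that $N=n/\log J\ge N_0$. Let $q$ be any procedure that, for every $\mu$, satisfies $q(C)\le\pi_0(C)$ for all supra-threshold clusters with probability at least $1-\alpha$. Then for some $\mu$, with probability at least $1-\alpha-4J^{-1/4}$, there is a supra-threshold cluster $C$ of size $n$ with $q(C)\le\pi_\delta(C)-\varepsilon_*(N)$.*
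2. *Let $S$ be one prespecified set of size $n\ge N_0$, and let $q$ be a $(1-\alpha)$-lower confidence bound for $\pi_0(S)$. Then for some $\mu$ we have $q\le\pi_\delta(S)-\varepsilon_*(n)$ with probability at least $0.9-\alpha$.*

A cubic grid admits $J=\lceil\sqrt m\,\rceil$ for every $n\le c\sqrt m$. For fixed $\alpha<1/2$, part 1 therefore shows that the rate in Theorem 2 is optimal apart from $K$ and $c$. It also shows that, for small $\varepsilon$, the size $KL$ in Theorem 1 cannot be replaced by $o(\log m)$.

For $n\ge L^2$ we have $\log(n/L)\ge\frac12\log n$. By part 2, in this range and under the assumptions of Theorem 2, selection, multiplicity and correlation together affect only the constants in the rate.

## 4 Applications

### 4.1 The average effect in a cluster

Averaging $X$ over a cluster gives a selection-biased estimate of the average effect $\bar\mu(C)=|C|^{-1}\sum_{u\in C}\mu_u$. This is the standard example of circular analysis (Kriegeskorte et al., 2009). Differentiating (3) at $\omega=0$ suggests the corrected average
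$$\hat\mu(C)=\frac1{|C|}\sum_{u\in C}\Bigl(X_u+\sum_{w\in\bar C}\Sigma_{uw}s_w\psi(x_w)\Bigr).$$
Here $\psi$ is taken from Lemma 5 with $R=\lceil2\sqrt{\log N}\,\rceil$ and $N=|C|/L$.

**Theorem 4.** *Assume (1). There is $K=K(\Delta,\lambda)$ such that, for every $\mu$, with probability at least $1-\alpha$, all supra-threshold clusters with $N=|C|/L\ge e$ satisfy*
$$|\hat\mu(C)-\bar\mu(C)|\le K(\log N)^3/\sqrt N.$$

No decay of correlations, sample splitting or randomisation is needed.

### 4.2 An explicit bound for independent p-values

Under independence, exploration alone gives a bound with small constants and no Gaussian assumption. It is related to the martingale bounds of Katsevich and Ramdas (2020). Here clusters are components of the sets $\{v:p_v\le p\}$. Let $j(b,p)$ be the least $j\ge1$ with $\mathbb P(\mathrm{Bin}(j+b,p)\ge j)\le\alpha/m^2$, or $\infty$ if there is none.

**Proposition 2.** *Suppose that the null $p$-values are superuniform, mutually independent, and independent of the other $p$-values. With probability at least $1-\alpha$, every supra-threshold cluster $C$ contains at most $j(|\partial C|,\max_{v\in C}p_v)$ inactive voxels.*

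For instance, take $m=200\,000$ and $\alpha=0.05$, and a cluster with largest $p$-value $0.001$ and $1500$ boundary voxels. Since $1.518^{18}/18!<\alpha/m^2$, it contains at most 18 inactive voxels. If it has 1000 voxels, its TDP is at least $0.98$.

## 5 Discussion

In model (1), the spatial specificity paradox is not inherent in supra-threshold clusters. The larger such a cluster is, the more accurately its fraction of active voxels can be certified, up to effects smaller than $\delta$. The gain over ARI comes from using the noise covariance, and from targeting the clusters of the forest instead of all subsets. ARI remains valid without knowledge of $\Sigma$ and for arbitrary regions, and the two bounds can be combined by splitting $\alpha$.

Three limitations remain. First, the covariance is assumed known and the noise Gaussian. Second, the constants in Theorems 1, 2 and 4 are large, particularly for heavily smoothed images, and we make no claim about performance at the sizes of current fMRI studies. Third, the correction behind Theorem 1 is shown to exist but is not given in closed form. We do not know whether the rate of Theorem 2 holds for every well-conditioned covariance.

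## Appendix

We use the following standard fact. Let a Gaussian vector with non-singular covariance $\preceq\lambda I$ be conditioned on a convex set of positive probability, and let $f$ be real and $a$-Lipschitz on that set. Then
$$\operatorname{Var}f\le\lambda a^2,\qquad\mathbb P\bigl(|f-\mathbb Ef|>a\sqrt{2\lambda\ell}\bigr)\le2e^{-\ell}.\tag{6}$$
Indeed, the conditioned law is a $\sqrt\lambda$-Lipschitz image of a standard Gaussian (Caffarelli, 2000), to which the Gaussian Poincaré and concentration inequalities apply (Ledoux, 2001).

### Proof of Proposition 1

We follow Benjamini and Yekutieli (2001). Let $r$ be the number of Benjamini–Hochberg rejections, so that the Simes test rejects exactly when $r>0$. Put
$$w_v=\max_{1\le j\le m}\frac{\mathbb P(p_v\le j\alpha/m)}{j\alpha/m}.$$
Then
$$\mathbb P(r>0)=\sum_v\sum_{j=1}^m\frac{\mathbb P(p_v\le j\alpha/m,\ r=j)}j\le\frac\alpha m\sum_vw_v\sum_{j=1}^m\mathbb P(r=j\mid p_v\le j\alpha/m).$$
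The event $\{r\le j\}$ is increasing in the $p$-values. Since $\Sigma$ has non-negative entries, $\mathbb P(r\le j\mid p_v\le s)$ is non-decreasing in $s$, so the inner sum telescopes to at most 1.

If $\mu_v\le0$, then $w_v\le1$. Otherwise $w_v\le e^{b(1+\sqrt{2L})}$, because the normal hazard rate at $z$ is at most $1+z_+$ and the relevant quantiles are at most $\sqrt{2L}$. ∎

### Proof of Lemma 1

Let $f$ be a bounded measurable function of $X_{\bar S}$. For real $z$, a Gaussian change of measure gives
$$\mathbb E\Bigl[f(X)e^{z(X_u-\mu_u)-z^2\Sigma_{uu}/2}\Bigr]=\mathbb Ef(X+z\Sigma e_u)=\mathbb E\Bigl[f(X)\prod_{w\in\bar S}e^{z\Sigma_{uw}\xi_w-z^2\Sigma_{uw}^2/2}\Bigr].$$
The first equality shifts $X$ and the second shifts only $\xi$. The two outer expressions are entire in $z$, so they also agree at $z=i\omega$.

Take $f=1_A\prod_wk_{y_{uw}}(x_w)$. The left side is $e^{-i\omega\mu_u}\mathbb E[W_u1_A]$. On the right we have $\omega\Sigma_{uw}\xi_w=y_{uw}(x_w-\theta_w)$, and given $Y$ the $x_w$ are independent $\mathcal N(\theta_w,1)$ variables. Hence the right side equals $\mathbb E[\mathbb P(A\mid Y)\prod_w\Gamma_{y_{uw}}(\theta_w)]$. Divide by $\mathbb P(A)$. ∎

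### Proof of Lemma 2

Since $\psi$ is real, $|k_y|\le\sqrt{1+Q^2y^2}+Qy^2\le e^{2Q^2y^2}$. Also $\sum_w\Sigma_{uw}^2\le\lambda^2$. This gives the value of $M$.

Let $W_u^{(w)}$ be $W_u$ with the factor $k=k_{y_{uw}}(x_w)$ omitted. Both $W_u$ and $W_u^{(w)}$ are bounded by $M_1=Me^{\lambda\Omega^2/2}$. Almost everywhere,
$$W_u^{(w)}k'=W_uk'+W_u^{(w)}(1-k)k'=iy_{uw}\psi'(x_w)W_u+\rho_{uw},$$
where $|\rho_{uw}|\le2M_1Q^2(1+\lambda\Omega)^2\omega^2\Sigma_{uw}^2$. Therefore
$$\frac{\partial(n\hat F)}{\partial X_w}=i\omega W_w1\{w\in S\}+i\omega\psi'(x_w)\sum_{u\in S}\Sigma_{uw}W_u+s_w\sum_{u\in S}\rho_{uw}.$$
The symmetric matrix $(\Sigma_{uw}^2)$ has row sums at most $\lambda^2$, and hence operator norm at most $\lambda^2$. As vectors indexed by $w$, the three terms thus have Euclidean norms at most $|\omega|M_1\sqrt n$ times $1$, $\lambda Q$ and $2\lambda Q^2(1+\lambda\Omega)^3$, respectively. Their sum is at most $|\omega|\Lambda\sqrt n$, and $A$ is convex. ∎

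### Proof of Lemma 3

*Reduction to polynomially many pairs.* Let $h=\alpha/(4m^2)$ and $z=\sqrt{2\lambda\log(4m/\alpha)}$. Each difference $X_v-X_w$ with $v\ne w$ has variance at least 2. So, except with probability $\alpha/8$, all these differences exceed $h$ in absolute value. Except with probability $\alpha/4$, we also have $|X_v-\mu_v|\le z$ for all $v$.

Write $C_{v,t}$ for the cluster containing $v$ at threshold $t$, which is empty if $X_v\le t$. Suppose both events hold. Let $S$ be a supra-threshold cluster and let $v$ minimise $X$ on $S$. Every $w\in\partial S$ has $X_w<X_v-h\le t(S)$, so $S=C_{v,t(S)}$. Moreover $|t(S)-\mu_v|\le z+1$.

There are at most $(m/\alpha)^{K(\lambda)}$ pairs $(v,t)$ with $t\in h\mathbb Z$ and $|t-\mu_v|\le z+1$. We show that (4) fails for a given pair with probability at most $(m+2)e^{-\ell}$. A suitable $\ell\le K(\lambda)L$ then makes the total over all pairs at most $\alpha/2$.

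*First inequality.* For connected $S\ni v$, the event $\{C_{v,t}=S\}$ is $A_{S,t}$. By (6), the conditional probability of failure is at most $2e^{-\ell}$.

*Second inequality.* Fix $R$ and put $g(\xi)=\xi^21\{|\xi|>R\}$. For standard normal $\xi$,
$$\mathbb Ee^{g(\xi)/4}\le1+\sqrt2\,e^{-R^2/4}\le\exp(2e^{-R^2/4}).$$
Condition on $Y$ and reveal $X_v$. Then reveal, one at a time, the unrevealed neighbours of revealed voxels whose value exceeds $t$. The process stops after revealing exactly $T=\overline{C_{v,t}}\cup\{v\}$. Each newly revealed $\xi_w$ is standard normal given the past, so optional stopping gives
$$\mathbb E\exp\Bigl(\tfrac14\sum_{w\in T}g(\xi_w)-2|T|e^{-R^2/4}\Bigr)\le1.$$
The set $T$ is determined by $C_{v,t}$. By the conditional Jensen inequality and Markov's inequality, except with probability $e^{-\ell}$,
$$\mathbb E\Bigl[\sum_{w\in T}g(\xi_w)\,\Big|\,C_{v,t}\Bigr]\le8|T|e^{-R^2/4}+4\ell.$$
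On $A$, the condition $\theta_w<-R$ implies $|\xi_w|=x_w-\theta_w\ge|\theta_w|>R$. Hence $U_R\le\sum_{w\in\bar S}g(\xi_w)$. Finally use $|\bar S|\le(\Delta+1)n$ and take a union bound over $R_1,\dots,R_m$. ∎

### Proof of Lemma 4

*A density statement.* Let $\mathcal C$ be the space of continuous complex functions on $\mathbb R$ with a finite limit at $-\infty$ and limit zero at $+\infty$, with the supremum norm. For $f\in C^1_c([0,\infty))$, the function $\theta\mapsto\mathbb E_\theta f$ lies in $\mathcal C$ and has limit $f(0)$ at $-\infty$. We claim that these functions are dense in $\mathcal C$.

Suppose that a finite complex measure $\nu$ on $[-\infty,\infty)$ annihilates them all. Then the measure on $[0,\infty)$ with an atom $\nu(\{-\infty\})$ at zero and with density
$$x\mapsto\phi(x)\int_{\mathbb R}e^{\theta x}\,\frac{e^{-\theta^2/2}}{\Phi(\theta)}\,\nu(d\theta)$$
is zero. So the atom vanishes, and the integral, which converges absolutely for every $x>0$, vanishes too. Uniqueness of two-sided Laplace transforms gives $\nu=0$. The claim follows from the Hahn–Banach theorem.

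*First order.* The function $\max(\theta,-R)-\mathbb E_\theta x$ belongs to $\mathcal C$. Choose a real $\psi\in C_c^1([0,\infty))$ such that $\mathbb E_\theta\psi$ approximates it within $\eta$. Put $\rho(\theta)=\mathbb E_\theta[x+\psi(x)]$ and $a(\theta)=\rho(\theta)-\theta$. Then $a$ satisfies the stated bound.

*Higher orders.* Define
$$H(y,\theta)=e^{iy\rho(\theta)}-\mathbb E_\theta e^{iyx+y^2/2}-iy\,\mathbb E_\theta\psi .$$
Both $H$ and $\partial_yH$ vanish at $y=0$, so $H(y,\theta)/y^2=\int_0^1(1-s)\,\partial_y^2H(sy,\theta)\,ds$. Here
$$\partial_y^2H=-\rho^2e^{iy\rho}-\mathbb E_\theta\bigl[(1+(ix+y)^2)e^{iyx+y^2/2}\bigr]$$
is jointly continuous. Its limits in $\theta$ are uniform in $|y|\le y_0$:

- As $\theta\to-\infty$ it converges, because $\rho\to\psi(0)$ and $\mathbb E_\theta x^2\to0$.
- As $\theta\to+\infty$ it tends to zero. Without truncation the expectation would equal $-\theta^2e^{iy\theta}$, and both the effect of truncation and $\rho-\theta$ are $O(e^{-\theta^2/4})$.

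Thus $y\mapsto H(y,\cdot)/y^2$ is a continuous map from $[-y_0,y_0]$ to $\mathcal C$. By compactness, density and a partition of unity, there is a finite sum $f_y=\sum_j\chi_j(y)f_j$, with $\chi_j$ continuous and $f_j\in C_c^1([0,\infty))$, such that $|\mathbb E_\theta f_y-H(y,\theta)/y^2|\le\eta$ throughout. Set
$$k_y(x)=1+e^{-iyx-y^2/2}\bigl(iy\psi(x)+y^2f_y(x)\bigr).$$
Since $\psi$ and the $f_j$ have compact support, this is a $(y_0,Q)$-correction for some $Q$. Finally,
$$e^{iy\theta}\Gamma_y(\theta)=e^{iy\rho(\theta)}+y^2\,\mathbb E_\theta f_y-H(y,\theta),$$
which gives the result. ∎

### Proof of Lemma 5

*Size.* Laplace's integral for $P_j$ gives $|P_j(\zeta)|\le(|\zeta|+|\zeta^2-1|^{1/2})^j$. For $\zeta=1-2z/R$ and $|z|\le R/2$, the base is at most $1+4\sqrt{|z|/R}$. Hence, for $x\in[0,R]$,
$$|\mathcal P(z,x)|\le\frac{D^2}R\exp\bigl(4D\sqrt{|z|/R}\bigr).\tag{7}$$
Put $c_y=1-k_y$ and $\rho=D\sqrt{|y|/R}\le R^2/100$. Since $|1-z/R|\ge1$ for imaginary $z$,
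$$\|c_y\|_\infty\le\rho^2e^{4\rho},\qquad\|k_y\|_\infty\le(1+\rho^2)e^{4\rho}\le e^{5\rho}.$$
This is part 1.

By (7) and Cauchy's estimate, $\mathcal P(z,x)/(1-z/R)$ and its $z$-derivative are at most $e^{KR^2}$ for $|z|\le R/4$. Expanding the integrand of (5) at $z=0$ therefore bounds $\psi$ and $r_y$ by $e^{KR^2}$. These functions are polynomials of degree at most $D$ on $[0,R]$ and vanish on $[R,\infty)$. By Markov's polynomial inequality, their Lipschitz constants are at most $2D^2/R$ times their suprema. So (5) is a correction as claimed. As $\|\psi\|_\infty\le D^2/R$, the Lipschitz constant of $\psi$ is at most $2D^4/R^2=KR^6$.

*Accuracy for $\theta\ge-R$.* Let $f(z)=\phi(z-\theta-iy)$. Then $\Phi(\theta)\Gamma_y(\theta)=\int_0^\infty k_yf$, and Cauchy's theorem gives $\int_0^\infty f=\Phi(\theta)+\int_0^{iy}f$. Therefore
$$\Phi(\theta)\bigl(\Gamma_y(\theta)-1\bigr)=\int_0^{iy}f(z)\,dz-\int_0^Rc_y(x)f(x)\,dx.\tag{8}$$
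The kernel $\mathcal P$ reproduces polynomials of degree below $D$ on $[0,R]$. Applying this to $(1-x/R)p(x)$ shows that the right side of (8) vanishes when $f$ is replaced by a polynomial $p$ of degree at most $D-2$.

On $|z|=2R$ we have $|f|\le e^{3R^2}$, whatever $\theta$ is. So the Taylor polynomial of $f$ of degree $D-2$ has error at most $4\cdot2^{-D}e^{3R^2}\le4e^{-3.9R^2}$ on $|z|\le R$. For $\theta\ge-R$ we have $\Phi(\theta)\ge e^{-R^2}$, and (8) yields
$$|\Gamma_y(\theta)-1|\le4|y|(1+D^2e^{4\rho})e^{-2.9R^2}\le KR^4|y|e^{-2R^2}.\tag{9}$$

*The range $\theta<-R$.* Here $\mathbb E_\theta|x-\theta|=\phi(\theta)/\Phi(\theta)\le|\theta|+1$. Hence
$$|\Gamma_y(\theta)-1|\le e^{y^2/2}\bigl(\|c_y\|_\infty+y^2/2+|y|(|\theta|+1)\bigr)\le KR^4e^{R^2/20}|y|\theta^2.$$
Together with (9), this proves part 2.

For part 3, note that $\partial_y\Gamma_y(\theta)=ia(\theta)$ at $y=0$. If $\theta\ge-R$, the bound follows from (9). Otherwise $|a(\theta)|\le D^2/R+|\theta|+1\le KR^2|\theta|$. ∎

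### Proof of Lemma 6

Let $H$ be the distribution function corresponding to $\chi$. By Fourier inversion, replacing $\hat F$ by $F$ in $\hat\pi_\tau$ gives $n^{-1}\sum_{u\in S}H(\mu_u-\tau-\delta/2)$. This replacement changes the value by at most $\mathcal E$. By symmetry and monotonicity of $H$, it remains to show that $1-H(\delta/2)\le\kappa$.

This is trivial if $\delta\Omega<16$. Otherwise $b\delta/2\ge4$, so the unnormalised density has mass at most $4^{1-2r}/b$ beyond $\delta/2$. Its total mass is at least $2(\sin1)^{2r}/b$. The ratio is at most $2e^{-2r}\le15e^{-\delta\Omega/8}$. ∎

### Proof of Theorem 1

Apply Lemma 3 to
$$f_{S,t}=\int_{-\Omega}^\Omega\bigl|\hat F(\omega)-\mathbb E[\hat F(\omega)\mid A]\bigr|\,|\omega|^{-1}d\omega.$$
By Lemma 2, this function is $2\Omega\Lambda/\sqrt n$-Lipschitz. Applying (6) to the real and imaginary parts of $\hat F(\omega)$ bounds its conditional mean by $2\Omega\Lambda\sqrt{2\lambda/n}$. On the event of Lemma 3, Lemma 1 then gives, for every supra-threshold cluster,
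$$\mathcal E\le6\Omega\Lambda\sqrt{\frac{\lambda\ell}n}+2\Omega\sup_{0<|\omega|\le\Omega}\frac1{n|\omega|}\sum_{u\in S}\mathbb E\Bigl[\Bigl|\prod_{w\in\bar S}\Gamma_{y_{uw}}(\theta_w)-1\Bigr|\;\Big|\;A\Bigr].\tag{10}$$
This holds for any correction, and the parameters may depend on $n$.

Choose $\Omega$ so that $\kappa\le\varepsilon/4$. Take the correction of Lemma 4 with $y_0=\lambda\Omega$ and $\eta\le(\lambda\Omega)^{-2}$. Since $\sum_wy_{uw}^2\le\lambda^2\omega^2$,
$$\Bigl|\prod_w\Gamma_{y_{uw}}(\theta_w)-1\Bigr|\le\bigl(e^{\eta\lambda^2\omega^2}-1\bigr)+|\omega|\Bigl|\sum_w\Sigma_{uw}s_wa(\theta_w)\Bigr|.$$
By Cauchy–Schwarz and $\|\Sigma\|\le\lambda$, the last absolute value has average over $u\in S$ at most
$$\lambda\Bigl(\frac1n\sum_{w\in\bar S}a(\theta_w)^2\Bigr)^{1/2}\le\lambda\eta\sqrt{\Delta+1}+\lambda\sqrt{U_R/n}.$$
By (4) and Jensen's inequality, the supremum in (10) is therefore at most
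$$2\eta\lambda^2\Omega+\lambda\eta\sqrt{\Delta+1}+\lambda\bigl(8(\Delta+1)e^{-R^2/4}+4\ell/n\bigr)^{1/2}.$$
Choose $\eta$ small and $R$ large enough that the terms not involving $\ell/n$ contribute at most $\varepsilon/8$ to (10). This fixes $Q$, and by Lemma 2 also $\Lambda$, in terms of $(\Delta,\lambda,\varepsilon,\delta)$. The remaining terms contribute at most $K\sqrt{L/n}$, which is below $\varepsilon/8$ once $n/L$ exceeds a constant. Lemma 6 completes the proof. ∎

### Proof of Theorem 2

We have $\sum_w|\Sigma_{uw}|\le B^2$, so we may take $\lambda=B^2$. Use the correction (5) with $\Omega=10^{-6}R/B^2$. Then $\sum_w|y_{uw}|^{1/2}\le10^{-3}\sqrt R$, and part 1 of Lemma 5 allows $M=e^{R^2/20}$. Consequently $\Lambda\le Ke^{K_1R^2}$ for an absolute constant $K_1\ge1$.

Since $|\Gamma_y|\le\|k_y\|_\infty e^{y^2/2}$, we also have
$$\prod_w\max\bigl(1,|\Gamma_{y_{uw}}(\theta_w)|\bigr)\le Me^{\lambda^2\Omega^2/2}\le e^{R^2/16}.$$
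Telescoping the product gives $|\prod_w\Gamma_{y_{uw}}(\theta_w)-1|\le e^{R^2/16}\sum_w|\Gamma_{y_{uw}}(\theta_w)-1|$. Now apply part 2 of Lemma 5, the bound $\sum_u|y_{uw}|\le B^2|\omega|$, and (4). With $N=n/L$, the supremum in (10) is at most
$$KR^4e^{R^2/8}\bigl(e^{-2R^2}+\mathbb E[U_R\mid A]/n\bigr)\le KR^4e^{R^2/8}\bigl(e^{-R^2/4}+1/N\bigr).$$
Hence
$$\mathcal E\le K\bigl(Re^{K_1R^2}N^{-1/2}+R^5e^{-R^2/8}+R^5e^{R^2/8}N^{-1}\bigr).$$
Take $R=\lfloor\sqrt{(\log N)/(4K_1)}\rfloor$ whenever this is at least 2. Then $\mathcal E\le KN^{-c}$ and $\kappa\le15\exp(-c\delta\sqrt{\log N})$. As $\delta\le1$, Lemma 6 gives the claim. For the remaining, bounded, values of $N$, set $q_\tau=0$ and enlarge $K$ so that $\varepsilon\ge1$. ∎

### Proof of Theorem 3

We use moment matching, as in Cai and Low (2011). The approximation problem below was studied in depth by Eremenko and Yuditskii (2007); we need only an elementary bound.

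*Two priors.* Let $k$ be an integer with $r=\sqrt k/(2e)\ge2$, and put $a=\delta/r\le1/2$. Let $e_k\le1$ be the error of best uniform approximation of the sign function on $[-1,-a]\cup[a,1]$ by polynomials of degree at most $k$.

A best polynomial $p$ can be taken odd. Then $1-p(x)^2$ is a polynomial of degree at most $k$ in $x^2$. It equals 1 at zero and is bounded by $3e_k$ for $x^2\in[a^2,1]$. The extremal property of Chebyshev polynomials gives
$$1\le3e_k\Bigl(\frac{1+a}{1-a}\Bigr)^k\le3e_ke^{3ak},\qquad\text{so}\qquad e_k\ge\tfrac13\exp(-6e\delta\sqrt k).$$

By duality and an affine change of variable, there is a signed measure $\sigma$ of total variation 1 on $[\delta-r,0]\cup[2\delta,\delta+r]$ that annihilates polynomials of degree at most $k$ and gives mass $e_k/2$ to the right interval. Let $\nu_1$ and $\nu_0$ be $\sigma^+$ and $\sigma^-$, each with an added atom of mass $1/2$ at zero. These are probability measures. Their masses $m_1$ and $m_0$ on the right interval differ by $e_k/2$.

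Since $\nu_1*\phi\ge\phi/2$, expansion in Hermite polynomials gives
$$\chi^2(\nu_0*\phi\,\|\,\nu_1*\phi)\le2\sum_{j>k}\frac{\bigl(\int z^j\,d\sigma\bigr)^2}{j!}\le2\sum_{j>k}\frac{(2r)^{2j}}{j!}\le2e^{-k}.\tag{11}$$

*Part 1.* Take $k=\lceil\log(4N)\rceil$. For $N_0$ large enough we have $r\ge2$, $e_k/4\ge\varepsilon_*(N)$ and $Ne_k^2\ge64$.

Call the given sets $S_1,\dots,S_J$. Outside them, fix a mean so negative that all $S_j$ are supra-threshold clusters with probability at least $1-1/J$, for all means in the support of the priors. Under $\mathbb P_1$, draw the means in all $S_j$ independently from $\nu_1$. Under $\mathbb P_0$, do the same, except that one uniformly chosen set uses $\nu_0$.

By (11), the $\chi^2$-divergence of the law of $X$ under $\mathbb P_0$ from its law under $\mathbb P_1$ is at most
$$\frac{(1+2e^{-k})^n-1}J\le J^{-1/2}.$$
So their total variation distance is at most $J^{-1/4}/2$.

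By Hoeffding's inequality, the fraction of means of a given set that fall in the right interval deviates from its expectation by more than $e_k/8$, in a given direction, with probability at most $e^{-ne_k^2/32}\le J^{-2}$. Consider the event that some $S_j$ is a supra-threshold cluster with $q(S_j)\le m_0+e_k/8$. By validity of $q$, it has $\mathbb P_0$-probability at least $1-\alpha-2/J$. Its $\mathbb P_1$-probability is smaller by at most $J^{-1/4}/2$.

Under $\mathbb P_1$, all $S_j$ satisfy $\pi_\delta(S_j)\ge m_1-e_k/8$, except with probability $1/J$. So with probability at least $1-\alpha-4J^{-1/4}$ some cluster has $q(S_j)\le\pi_\delta(S_j)-e_k/4$. At least one $\mu$ in the support of $\mathbb P_1$ attains this probability.

*Part 2.* Take $k=\lceil\log(200n)\rceil$ and draw the means in $S$ independently from $\nu_0$ or from $\nu_1$. By (11), the two laws of $X$ are within $0.06$ in total variation. For $N_0$ large enough, $e_k/4\ge\varepsilon_*(n)$ and both Hoeffding probabilities are below $0.02$. The same comparison finishes the proof. ∎

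### Proof of Theorem 4

Differentiating Lemma 1 at $\omega=0$ gives
$$\mathbb E[\hat\mu(S)\mid A]-\bar\mu(S)=\frac1n\sum_{u\in S}\sum_{w\in\bar S}\Sigma_{uw}s_w\,\mathbb E[a(\theta_w)\mid A],$$
with $a$ as in part 3 of Lemma 5. In absolute value this is at most $\lambda\bigl(n^{-1}\mathbb E[\sum_wa(\theta_w)^2\mid A]\bigr)^{1/2}$. By that lemma and (4), it is at most
$$K\bigl(R^4e^{-2R^2}+R^2e^{-R^2/8}+R^2N^{-1/2}\bigr)\le KR^4N^{-1/2}.$$
On $A$, the statistic $\hat\mu(S)$ is Lipschitz with constant $(1+K\lambda R^6)/\sqrt n$. Lemma 3 with $f_{S,t}=\hat\mu(S)$ bounds its deviation from its conditional mean by $KR^6N^{-1/2}$. Since $R^6\le K(\log N)^3$, the claim follows. ∎

### Proof of Proposition 2

Every supra-threshold cluster is the component $C_v$ of $\{w:p_w\le p_v\}$ containing $v$, where $v$ has the largest $p$-value in the cluster. Fix $v$ and $b\in\{0,\dots,m-1\}$. Condition on $p_v$ and on the non-null $p$-values, and explore $C_v$ from $v$.

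Each further null voxel that is revealed joins the cluster with conditional probability at most $p_v$. These outcomes can therefore be coupled below independent Bernoulli$(p_v)$ trials. Suppose that $|\partial C_v|=b$ and that $C_v\setminus\{v\}$ contains at least $j=j(b,p_v)$ null voxels. At most $b$ revealed voxels fail to join, so there are at least $j$ successes among the first $j+b$ trials. This has probability at most $\alpha/m^2$.

After a union bound over $v$ and $b$, every $C_v\setminus\{v\}$ contains at most $j(|\partial C_v|,p_v)-1$ null voxels. The voxel $v$ adds at most one. ∎
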